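# Beating the Hinge Loss by a Polynomial Factor at a Sublinear Price in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much running time it takes to improve on the misclassification guarantee of the hinge loss in agnostic learning with linear predictors of norm $B$. If the best such predictor has margin error $\nu$, the hinge loss guarantees error $O(B\nu)$. The best known way to guarantee $B^{1-\delta}\nu$ takes time $\exp(\tilde O(B^{\delta}))$. We show that for small $\delta$, time $\exp(B^{O(\delta/\log(1/\delta))})$ and polynomially many examples suffice, for every distribution. When the spectrum of the data decays polynomially, a polynomially larger noise rate can be tolerated in polynomial time.

## 1. Introduction

A basic question about binary classification is how well an efficient algorithm can compete with the best large-margin half-space when nothing is assumed about the data. Suppose the inputs lie in the unit ball and some linear predictor of norm $B$ has margin error $\nu$. Minimizing the hinge loss then gives misclassification error at most $(B+1)\nu$. Ben-David, Loker, Srebro & Sridharan (2012) showed that no other convex loss improves on this by more than a factor of two. The factor $B$ comes from the few examples that lie far on the wrong side of the boundary, since a convex loss must charge for their distance.

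One can do better by spending more time. Birnbaum & Shalev-Shwartz (2012) gain a factor $G$ over the hinge loss using $\exp(\tilde O(G))$ time and examples. Diakonikolas, Kane & Manurangsi (2019) gain the same factor with few examples and a linear output, in time exponential in $G^2$. For a polynomial gain $G=B^\delta$, the logarithm of the running time is thus about $B^{\delta}$ or $B^{2\delta}$. One might expect that some exponent proportional to $\delta$ is unavoidable.

We show that it is not. For every $\beta>0$ and all sufficiently small $\delta$, the factor $G=B^\delta$ can be gained in time $\exp(G^{\beta})$, with polynomially many examples. The guarantee holds for every distribution. It also holds against a stronger, non-convex benchmark: the hinge loss truncated at height $B/G$. The algorithm is improper, and for fixed $\delta$ its running time is still superpolynomial.

The proof covers the distant examples by a few sets of very small probability. We cannot afford to guess all of these sets. After enlarging them, however, we can write the indicator of their union as a short signed sum in which each term involves very few sets. It is then enough to guess one term.

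### 1.1. More Related Work

In polynomial time, Long & Servedio (2011) obtain error $O(B\nu/\sqrt{\log B})$. Daniely, Linial & Shalev-Shwartz (2014) show that efficient kernel and fixed-feature methods cannot gain more than a polylogarithmic factor over the hinge loss. At the other end of the tradeoff, Shalev-Shwartz, Shamir & Sridharan (2010) reach error $\nu+\epsilon$, for fixed $\epsilon$, in time $\exp(\tilde O(B))$. For disjunctions, algorithms that adapt to the input distribution are known to do better than convex methods with fixed features (Awasthi, Blum & Sheffet, 2010; Diakonikolas, Kane & Ren, 2025). They exploit the fact that a single relevant variable can force the label, which has no counterpart for general half-spaces.

Several of our ingredients are borrowed.

- Passing from a weak learner to a multiplicative guarantee is smooth boosting (Servedio, 2003).
- Second moments were used against outliers in half-space learning by Klivans, Long & Servedio (2009).
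- The rule "merge the vertices of high degree and treat the others directly" is taken from the network decomposition of Awerbuch, Goldberg, Luby & Plotkin (1989).
- Short inclusion–exclusion formulas were studied by Goaoc et al. (2015). They keep the sets fixed, whereas we enlarge them.
- The example weights of Section 3.2 follow Forster (2002) and Cohen et al. (2015). Eigenvalue decay was used as a computational assumption by Goel & Klivans (2017).

## 2. Setting

Let $U$ be the unit ball of $\mathbb R^d$, let $\mathcal D$ be a distribution on $U\times\{\pm1\}$, and let $B\ge1$. The misclassification error of $F:U\to\mathbb R$ is $R_{01}(F)=\Pr(yF(x)\le0)$. The best margin error is

$$\nu=\inf_{\|w\|\le B}\Pr\big(y\langle w,x\rangle<1\big).$$

A bias term can be absorbed by replacing $x$ with $(x,1)/\sqrt2$ and $B$ with $4B$.

For $H\ge1$, the truncated hinge loss and its optimal risk are

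$$\phi_H(z)=\min\{H,\max(0,1-z)\},\qquad \rho_H=\inf_{\|w\|\le B}\mathbb E\,\phi_H(y\langle w,x\rangle).$$

Clearly $\rho_H\le H\nu$.

A *weighted sample* is a finitely supported distribution $P$ on $U\times\{\pm1\}$, given explicitly. For $S\subseteq U$ we write $P(S)$ for the probability that $x\in S$. The *edge* of $h:U\to\{-1,0,1\}$ is $\mathbb E_P[yh(x)]$. Running time counts arithmetic operations.

We will use one observation twice. Let $\omega:U\to[0,1]$, and let $u$ be the unit vector in the direction of $\mathbb E_P[y\,\omega(x)x]$. For $\theta$ uniform in $[-1,1]$ and $|s|\le 1$ we have $\mathbb E_\theta\operatorname{sign}(s-\theta)=s$. So for some $\theta$, which can be found by sorting,

$$\operatorname{sign}\big(\omega(x)\langle u,x\rangle-\theta\big)\ \text{ has edge at least }\ \big\|\mathbb E_P[y\,\omega(x)x]\big\|.\tag{1}$$

## 3. The Price of a Better Guarantee

For $0<\delta<1$, let $\tau(\delta)$ be the infimum of the numbers $\tau$ with the following property. Some algorithm, for all large $B$ and all $d,\epsilon,\mathcal D$, runs in time $\mathrm{poly}(d,1/\epsilon)\exp(B^\tau)$ and with probability $0.9$ returns $F$ with

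$$R_{01}(F)\le B^{1-\delta}\nu+\epsilon .$$

The result of Birnbaum & Shalev-Shwartz says that $\tau(\delta)\le\delta$. Our main result is the following.

**Theorem 1.** *Let $G,J\ge2$ be integers, put $H=B/G$, and suppose that*

$$H\ge(32G^2)^{3J4^J}.\tag{2}$$

*There is an algorithm that uses $\mathrm{poly}(B,d,1/\epsilon)$ examples, runs in time*

$$\mathrm{poly}(d,1/\epsilon)\cdot B^{O(JG^{2/J})},$$

*and, for every $\mathcal D$, returns with probability $0.9$ a predictor $F$ with*

$$R_{01}(F)\le4\rho_H+\epsilon\le\frac{4B}{G}\,\nu+\epsilon .$$

*All implied constants are absolute.*

**Corollary 2.** *If $J\ge2$ is an integer and $\delta\le1/(7J4^J)$, then $\tau(\delta)\le2\delta/J$. In particular, as $\delta\to0$,*

$$\tau(\delta)=O\!\left(\frac{\delta}{\log(1/\delta)}\right).$$

Indeed, take $G=\lceil4B^\delta\rceil$. Then (2) holds for large $B$, because $\delta(1+6J4^J)<1$.

### 3.1. Weak learning when distant errors exist

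Theorem 1 rests on a weak learner for a weighted sample $P$ on which some $w$ has truncated risk at most $1/2$. The vector $\mathbb E_P[yx]$ may be zero, because a few distant errors can cancel the contribution of all other examples. We look for a simple region on which this cancellation fails.

The first step is to locate the distant examples. Put $m=32G^2$ and

$$M=I+H\,\mathbb E_P[xx^\top],\qquad K(x,z)=x^\top M^{-1}z .$$

The *cap* around $z$ is $C(z)=\{x\in U:|K(x,z)|\ge1/m\}$. Caps have small probability, and few of them cover the examples on which a given predictor is large.

**Lemma 3.** *(i) For every $z\in U$ we have $P(C(z))\le m^2/H$.*

*(ii) Suppose $w^\top Mw\le4B^2$. If $z_1,\dots,z_s\in U$ satisfy $|\langle w,z_i\rangle|\ge H/2$ for all $i$, and $z_i\notin C(z_j)$ for all $i\ne j$, then $s\le m$.*

Guessing these $m$ caps would take time exponential in $G^2$. The second step avoids this cost.

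Given sets $S_1,\dots,S_n\subseteq U$ and $\eta>0$, define their *enlargements* $S_i^j$ as follows. Start with $S_i^0=S_i$. Call distinct indices $i,i'$ *neighbors at level $j$* if $P(S_i^j\cap S_{i'}^j)\ge\eta$. Let $S_i^{j+1}$ be the union of $S_i^j$ and the sets $S_{i'}^j$ of all its neighbors at level $j$.

Put $D=\lceil m^{1/J}\rceil$. A *cell* is an intersection of at most $JD$ sets, each of which is an enlargement of level less than $J$ or the complement of one. The empty intersection $U$ is a cell.

**Lemma 4.** *Let $a\ge2$. Suppose that $P(S_i)\le a\eta$ for every $i$, and that no point lies in more than $a$ of the sets $S_i$. Then for every $\mathcal I\subseteq\{1,\dots,n\}$ with $|\mathcal I|\le m$ there are a set $Z\supseteq\bigcup_{i\in\mathcal I}S_i$ and a function $g$ such that:*

1. *$P(Z)\le m\,a^{4^{J-1}}\eta$;*
2. *$g$ is a sum of at most $(m+1)^J$ terms $\pm\mathbf 1_T$, where each $T$ is a cell;*
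3. *$|g|\le m^J$ everywhere, and $g=\mathbf 1_{U\setminus Z}$ outside a set of probability at most $m^2\eta/2$.*

The cells do not depend on $\mathcal I$, so an algorithm can list them without knowing which sets have to be removed. Together, the two lemmas give the weak learner.

**Theorem 5.** *Assume (2). Let $P$ be a weighted sample such that $\mathbb E_P\,\phi_H(y\langle w,x\rangle)\le1/2$ for some $\|w\|\le B$. In time $B^{O(JG^{2/J})}$ times a polynomial in the size of $P$, one can find, with probability at least $3/4$, a function*

$$h(x)=\operatorname{sign}\big(\mathbf 1_T(x)\langle u,x\rangle-\theta\big)$$

*with edge at least $B^{-2}$. Here $T$ is a cell built from at most $B^2$ caps.*

The proofs are in Section 6.

### 3.2. Bounds for Specific Spectra

The exhaustive search is unnecessary when the spectrum of the data decays. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[xx^\top]$, and put $\Lambda_r=\sum_{i>r}\lambda_i$.

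**Theorem 6.** *Given $1\le r\le d$, an algorithm running in time $\mathrm{poly}(B,d,1/\epsilon)$ returns with probability $0.9$ a predictor $F$ with*

$$R_{01}(F)\le O\!\left(r\nu+(B^2\Lambda_r\nu^2)^{1/3}\right)+\epsilon .$$

The best $r$ can be chosen by validation. The weak learner in this case is the following, where $\Lambda_r(P)$ denotes the same tail sum computed under $P$.

**Lemma 7.** *Suppose that some $\|w\|\le B$ has margin error $\nu'$ on a weighted sample $P$, and that*

$$400\,\nu'\max\{r,\,B\sqrt{\Lambda_r(P)}\}\le1 .$$

*Then a function of the form (1) with edge at least $1/(2B)$ can be found in polynomial time. Its weight $\omega$ has the form $\min\{1,(x^\top Qx)^{-1/2}\}$ for a positive definite matrix $Q$.*

**Example 3.1** (Polynomial decay). *Suppose $\lambda_i\le i^{-p}$ for a fixed $p>1$. Taking $r=\min\{d,\lceil(B^2/\nu)^{1/(p+2)}\rceil\}$ gives error*

$$O\big(B^{2/(p+2)}\nu^{(p+1)/(p+2)}\big)+\epsilon .$$

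*The tolerable margin error is thus of order $B^{-2/(p+1)}$ rather than $B^{-1}$.*

**Example 3.2** (Exponential decay). *If $\lambda_i\le e^{-ci}$ for a fixed $c>0$, the error is $O(\nu\log(2B/\nu))+\epsilon$.*

Minimizing a fixed convex loss gains nothing from such decay, since the lower bound of Ben-David et al. already holds for data on a line. As $p\to1$ the advantage in Example 3.1 disappears, while Theorem 1 continues to apply.

## 4. Convex Surrogates and the New Guarantee

Both algorithms minimize a convex surrogate, the logistic loss. They escape the known lower bounds because their features are built from the weighted data in every round, rather than fixed in advance. We use the following standard form of smooth boosting. Here $\widehat{\mathcal D}$ is the uniform distribution on the training sample, and hats denote empirical quantities.

**Lemma 8.** *Let $\kappa\ge0$ and $0<\gamma,\epsilon\le1$. Suppose a weak learner returns a function with edge at least $\gamma$ on every reweighting $P$ of the sample that satisfies $\kappa P\le\widehat{\mathcal D}$ pointwise. Then $\lceil(\gamma\epsilon)^{-2}\rceil$ calls suffice to find a sum $F$ of returned functions with $\widehat R_{01}(F)\le2\max\{\kappa,\epsilon\}$. The value of $\kappa$ need not be known.*

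*Proof.* Start from $F_0=0$. In round $t$, put $q=1/(1+e^{yF_t(x)})$ and $\bar q=\widehat{\mathbb E}\,q$. Call the weak learner on $P=q\widehat{\mathcal D}/\bar q$ to get $h$, and set $F_{t+1}=F_t+\gamma\epsilon h$.

Suppose $\bar q\ge\max\{\kappa,\epsilon\}$. Then $\kappa P\le\widehat{\mathcal D}$, so $h$ has edge at least $\gamma$. The logistic loss has second derivative at most $1/4$. Hence $\widehat{\mathbb E}\ln(1+e^{-yF_t(x)})$ decreases by at least

$$\gamma^2\epsilon\bar q-\tfrac18\gamma^2\epsilon^2\ge\tfrac78\gamma^2\epsilon^2 .$$

This quantity is nonnegative and starts at $\ln2<7/8$, so some round has $\bar q<\max\{\kappa,\epsilon\}$. Since $q\ge1/2$ on misclassified examples, $\widehat R_{01}(F_t)\le2\bar q$. We return the iterate of least training error, divided by $\gamma\epsilon$. $\square$

## 5. Including Estimation Error

The running time in Theorem 1 is superpolynomial, but each weak hypothesis has a short description. This is why polynomially many examples are enough.

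*Proof of Theorem 1.* Draw $N$ examples. Fix a minimizer $w$ of the truncated risk, and let $\hat\rho$ be its empirical truncated risk. Put $\kappa=2\hat\rho$. Every reweighting with $\kappa P\le\widehat{\mathcal D}$ satisfies the hypothesis of Theorem 5.

Repeat the weak learner $O(\log(B/\epsilon))$ times in each round, and keep the result with the largest edge. With probability $0.99$ it then succeeds in all rounds in which its hypothesis holds. Lemma 8, with $\gamma=B^{-2}$ and accuracy $\epsilon/4$, gives a sum $F$ of $O(B^4/\epsilon^2)$ weak hypotheses with

$$\widehat R_{01}(F)\le4\hat\rho+\epsilon/2 .$$

Each cap is a union of two half-spaces. By the construction in Section 6, a weak hypothesis built from $n\le B^2$ caps is a Boolean function of $2n+1$ half-spaces. That Boolean function is determined by the neighbor relations, the list of sets defining the cell, and the sign of $\theta$. These take $O(Jn^2)$ bits in total.

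It follows that the possible outputs $F$ induce at most $N^{\mathrm{poly}(B,d,1/\epsilon)}$ sign patterns on any $2N$ points. Take $N$ to be a large enough polynomial in $B,d,1/\epsilon$. The Vapnik–Chervonenkis inequality gives $R_{01}(F)\le\widehat R_{01}(F)+\epsilon/4$, and Hoeffding's inequality gives $\hat\rho\le\rho_H+\epsilon/16$, each with probability $0.99$. $\square$

*Proof of Theorem 6.* Fix $w$ whose margin error is arbitrarily close to $\nu$, and let $\hat\nu$ be its empirical margin error. Let $\Pi$ be the projection orthogonal to the top $r$ eigenvectors of $\mathbb E[xx^\top]$. Put $\hat\Lambda=\widehat{\mathbb E}\|\Pi x\|^2$ and

$$\kappa=400\,r\hat\nu+(400B\hat\nu)^{2/3}\hat\Lambda^{1/3}.$$

If $\hat\nu=0$, Lemma 7 applies to every reweighting. Otherwise, $\kappa P\le\widehat{\mathcal D}$ implies $\nu'\le\hat\nu/\kappa$ and $\Lambda_r(P)\le\hat\Lambda/\kappa$, so Lemma 7 applies to $P$. Lemma 8 then gives training error at most $2\kappa+\epsilon/2$.

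Each weak hypothesis is determined by the signs of $O(1)$ quadratic polynomials in $x$. So the same uniform convergence argument applies. With polynomially many examples, $\hat\nu$ and $\hat\Lambda$ are also within any prescribed inverse polynomial of $\nu$ and $\Lambda_r$. $\square$

## 6. Proofs of Theorem 5 and the Lemmas

*Proof of Lemma 3.* We have $\mathbb E_P[xx^\top]\preceq M/H$ and $M\succeq I$. Hence

$$\mathbb E_P\,K(x,z)^2\le z^\top M^{-1}z/H\le1/H ,$$

and (i) follows from Markov's inequality.

For (ii), let $z=\sum_i\operatorname{sign}(\langle w,z_i\rangle)\,z_i$. Then $\langle w,z\rangle\ge sH/2$ and $z^\top M^{-1}z\le s+s^2/m$. By Cauchy–Schwarz,

$$\frac{s^2H^2}{4}\le4B^2\Big(s+\frac{s^2}{m}\Big).$$

Since $H^2/(16B^2)=2/m$, this says that $2s^2/m\le s+s^2/m$. Therefore $s\le m$. $\square$

*Proof of Lemma 4.*

**Size of the enlargements.** Put $a_j=a^{4^j}$. We claim that $P(S_i^j)\le a_j\eta$, and that every point lies in at most $a_j$ sets of level $j$. This holds for $j=0$. If it holds for $j$, then

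$$\sum_{i'}P(S_i^j\cap S_{i'}^j)\le a_jP(S_i^j)\le a_j^2\eta .$$

So every index has at most $a_j^2$ neighbors at level $j$. The neighbor relation is symmetric. Passing to level $j+1$ therefore multiplies both bounds by at most $1+a_j^2\le a_j^3$, which proves the claim.

**Choice of the sets.** Put $\mathcal I_0=\mathcal I$. At level $j$, start with all of $\mathcal I_j$ remaining. While some remaining index has at least $D$ remaining neighbors at level $j$, move it to $\mathcal I_{j+1}$ and discard its remaining neighbors. Let $\mathcal R_j$ be the indices that remain at the end. Each of them has fewer than $D$ level-$j$ neighbors in $\mathcal R_j$.

Every move uses up at least $D+1$ indices, so

$$|\mathcal I_{j+1}|\le\frac{|\mathcal I_j|-|\mathcal R_j|}{D+1}.$$

Hence $\mathcal I_J$ is empty and $\sum_{j<J}|\mathcal R_j|\le m$. The level-$(j+1)$ set of a moved index contains its own level-$j$ set and those of its discarded neighbors. Therefore

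$$Z=\bigcup_{j<J}\ \bigcup_{i\in\mathcal R_j}S_i^j$$

contains every $S_i$ with $i\in\mathcal I$. Moreover $P(Z)\le m\,a_{J-1}\eta$, which is item 1.

**The formula.** Write $i'\prec_j i$ if $i'\in\mathcal R_j$ is a neighbor of $i$ at level $j$ and $i'<i$. Define

$$g_j=\sum_{i\in\mathcal R_j}\mathbf 1_{S_i^j}\prod_{i'\prec_j i}\big(1-\mathbf 1_{S_{i'}^j}\big),\qquad g=\prod_{j<J}(1-g_j).$$

Each summand of $g_j$ is the indicator of an intersection of at most $D$ enlargements or complements. Expanding the product over $j$ gives item 2. Since $0\le g_j\le m$, we have $|g|\le m^J$.

Call $x$ *exceptional* if, for some $j$, it lies in $S_i^j\cap S_{i'}^j$ for two distinct indices $i,i'\in\mathcal R_j$ that are not neighbors at level $j$. There are at most $m^2/2$ such pairs in all, and each intersection has probability less than $\eta$.

Suppose $x$ is not exceptional. Then the indices $i\in\mathcal R_j$ with $x\in S_i^j$ are pairwise neighbors, so exactly the smallest of them contributes to $g_j(x)$. Thus $g_j(x)=1$ if there is such an index, and $g_j(x)=0$ otherwise. Hence $g(x)=\mathbf 1_{U\setminus Z}(x)$, which completes item 3. $\square$

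*Proof of Theorem 5.* Set

$$L=m^{3J},\qquad\eta=\frac1{HL},\qquad a=L^3,\qquad n=\lceil8m/\eta\rceil .$$

Then $m\ge128$ and $L\ge m^6$, and condition (2) reads $H\ge L^{4^J}$. In particular $n\le9mHL\le B^2$.

The algorithm is as follows.

1. Draw inputs $z_1,\dots,z_n$ independently from $P$.
2. Call a point of $U$ *crowded* if it lies in more than $a$ of the caps $C(z_i)$. Let $S_i$ be $C(z_i)$ with the crowded points removed.
3. Compute the enlargements of $S_1,\dots,S_n$.
4. Find the cell $T$ that maximizes $\|\mathbb E_P[y\mathbf 1_T(x)x]\|$, and apply (1) with $\omega=\mathbf 1_T$.

There are at most $(2nJ+1)^{JD}$ cells, and $D\le7G^{2/J}$. This gives the running time.

Write $f(x)=\langle w,x\rangle$, so that $|f|\le B$. It suffices to show that, with probability at least $3/4$, some cell $T$ satisfies

$$\big|\mathbb E_P[yf\,\mathbf 1_T]\big|\ge1/B .\tag{3}$$

**Case 1: $\mathbb E_P|f|\ge3G$.** The hinge loss of $f$ never exceeds $B+1$, so it is at most $(B+1)/H$ times the truncated loss. Therefore

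$$\mathbb E_P\max(0,-yf)\le\frac{B+1}{2H}\le G .$$

It follows that $\mathbb E_P[yf]\ge\mathbb E_P|f|-2G\ge G$, and (3) holds with $T=U$.

**Case 2: $\mathbb E_P|f|<3G$.** Now

$$w^\top Mw\le B^2+HB\,\mathbb E_P|f|\le4B^2,$$

so Lemma 3(ii) applies. Let $A=\{x:|f(x)|\ge H/2\}$. By Markov's inequality, $P(A)\le6G/H$.

*Covering $A$.* Go through $z_1,\dots,z_n$ in order. Select $z_i$ if it lies in $A$ and in no previously selected cap. By Lemma 3(ii), the set $\mathcal I$ of selected indices has size at most $m$.

As long as the uncovered part of $A$ has probability greater than $\eta$, each draw is selected with probability greater than $\eta$. The expected number of draws made during this period is therefore at most $m/\eta\le n/8$. So with probability at least $7/8$, the selected caps cover all of $A$ except a set of probability at most $\eta$.

*Crowded points.* By Lemma 3(i) and the symmetry of $K$, a fixed point lies in at most $nm^2/H\le9m^3L$ caps in expectation. The expected probability of the crowded part of $A$ is thus at most

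$$\frac{6G}{H}\cdot\frac{9m^3L}{a}=\frac{54Gm^3}{L}\,\eta\le\frac\eta8 .$$

With probability at least $7/8$, this part has probability at most $\eta$. Combining the two events, with probability at least $3/4$,

$$P\Big(A\setminus\bigcup_{i\in\mathcal I}S_i\Big)\le2\eta .$$

We assume this from now on.

*Removing $A$.* We have $P(S_i)\le m^2/H\le a\eta$, and no point lies in more than $a$ of the $S_i$. Let $Z$ and $g$ be given by Lemma 4. By (2),

$$P(Z)\le\frac{m\,L^{3\cdot4^{J-1}}}{HL}\le\frac mL\le\frac1{16}.$$

Let $E$ be the union of $A\setminus Z$ and the set where $g\ne\mathbf 1_{U\setminus Z}$. Then $P(E)\le m^2\eta\le1/16$, and

$$\mathbb E_P\big[|fg|\,\mathbf 1_E\big]\le B\,m^{J+2}\eta=\frac{G\,m^{J+2}}{L}\le\frac18 .$$

On $Z\setminus E$ we have $g=0$. Outside $Z\cup E$ we have $g=1$ and $|f|<H/2$. The truncation is inactive there, so $yf\ge1-\phi_H(yf)$. Hence

$$\mathbb E_P[yfg]\ \ge\ 1-P(Z\cup E)-\mathbb E_P\,\phi_H(yf)-\frac18\ \ge\ \frac14 .$$

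By item 2 of Lemma 4, some cell $T$ satisfies

$$\big|\mathbb E_P[yf\,\mathbf 1_T]\big|\ge\frac1{4(m+1)^J}\ge\frac1B .$$

This is (3). $\square$

*Proof of Lemma 7.* Put $\lambda=(\Lambda_r(P)+B^{-2})/r$. Start with weights $\sigma(x)=1$ on the sample, and maintain the matrix

$$V=\lambda I+\mathbb E_P[\sigma^2xx^\top].$$

While some sample point has $\sigma(x)^2x^\top V^{-1}x>32r$, halve $\sigma(x)$. Since $x^\top V^{-1}x\le rB^2$, each weight is halved $O(\log B)$ times.

The matrix $V$ only decreases. So at the end, every point with $\sigma(x)<1$ has $\sigma(x)^2x^\top V^{-1}x>8r$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbb E_P[\sigma^2xx^\top]$. Then

$$\mathbb E_P[\sigma^2x^\top V^{-1}x]=\sum_i\frac{\mu_i}{\mu_i+\lambda}\le r+\frac{\Lambda_r(P)}{\lambda}\le2r .$$

Hence $P(\sigma=1)\ge3/4$.

Define $\omega(x)=\min\{1,(32r/x^\top V^{-1}x)^{1/2}\}$, so that $\omega\ge\sigma$ on the sample. Write $f(x)=\langle w,x\rangle$ and $b=\mathbb E_P[\omega|f|]$. Then $b\ge3/4-\nu'\ge0.74$. Let $s$ be the largest value of $\omega|f|$ on the sample. By Cauchy–Schwarz,

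$$s^2\le32r\,w^\top Vw\le32r\,(sb+\lambda B^2).$$

Therefore $s\le32rb+6\big(B\sqrt{\Lambda_r(P)}+1\big)$. Using the hypothesis on $\nu'$,

$$\mathbb E_P[y\omega f]\ge b-2\nu's\ge0.84\,b-0.06\ge\tfrac12 .$$

So $\|\mathbb E_P[y\,\omega(x)x]\|\ge1/(2B)$, and (1) completes the proof. $\square$

## 7. Discussion

We have shown that the hinge loss guarantee can be improved by a factor $B^\delta$, for every distribution, in time $\exp(B^{O(\delta/\log(1/\delta))})$ and from polynomially many examples. The ratio $\tau(\delta)/\delta$ between the exponent paid and the exponent gained therefore tends to zero. For all earlier algorithms it was at least one.

We have not shown that $\tau(\delta)=0$ for any fixed $\delta>0$. Whether a polynomial gain is possible in polynomial time for every distribution remains open. Our constants are also poor: Corollary 2 improves on the earlier exponent only for $\delta\le1/1344$. Both limitations come from Lemma 4, where each of the $J$ levels raises the size parameter of the sets to a fixed power. A version of that lemma whose enlargements stay small as $J$ grows would give time $\exp(B^{o(1)})$ for a fixed polynomial gain.
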